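\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{cor}{COROLLARY}[section]
\newtheorem{lem}{LEMMA}[section]
\theoremstyle{definition}
\newtheorem{defn}{DEFINITION}[section]
\newtheorem{assum}{ASSUMPTION}[section]
\newtheorem{exam}{EXAMPLE}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sh}{\widehat{\mathbb{S}}}
\newcommand{\Th}{\widehat{\mathbb{T}}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rf}{\par\noindent\hangindent=20pt\hangafter=1 }

\begin{document}

\title{Kernelized Stein tests of the error distribution with all residuals and slowly converging estimators}
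\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo, Zhu, Gong and Li (2020) obtained a nuisance-free null limit for a kernelized Stein statistic computed from $o(\sqrt n)$ of the $n$ residuals of a multivariate time series model, fitted at the rate $n^{-1/2}$. Larger subsamples were left open. We show that their limit extends exactly to subsamples of size $o(n)$, and we find the limit beyond that range. For each integer $K\ge1$ we then give a consistent statistic that uses all residuals and has a nuisance-free limit whenever the error of the fit is $o(n^{-1/(2K+2)})$. Stationarity, fourth moments of the errors, asymptotic linearity and sample splitting are not required. Among tests that rely only on the accuracy of the fit, this rate is optimal. We derive the exact power envelope, which shows that the statistic misses only those local alternatives that no valid test can be guaranteed to detect. Finally, a second test keeps its level under an arbitrarily slow prescribed rate and has root-$n$ power when the fit is accurate. For smooth univariate null densities, such a test exists if and only if the density is neither normal nor of Pearson type IV.
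\end{abstract}

\noindent{\it Keywords and phrases}: Estimation effect; Higher-order orthogonality; Kernelized Stein discrepancy; Multivariate time series model; Power envelope.

\section{Introduction}

Let the observations $Y_1,\dots,Y_n\in\R^d$ be generated by
\begin{equation}\label{model}
Y_t=M_t+C_t^{1/2}\eta_t .
\end{equation}
The vector $M_t$ and the invertible matrix $C_t^{1/2}$, which need not be symmetric, are predictable for a filtration $(\cF_t)$. The error $\eta_t$ is $\cF_t$-measurable and independent of $\cF_{t-1}$, and its density $p$ has mean zero and covariance $\I_d$. In a parametric model, such as a VARMA or multivariate GARCH model, $M_t=M(I_{t-1};\theta_0)$ and $C_t=C(I_{t-1};\theta_0)$ with $I_t=\{Y_t,Y_{t-1},\dots\}$. For a given density $p_0$, we test
\begin{equation}\label{hyp}
H_0:p=p_0\quad\text{against}\quad H_1:p\ne p_0
\end{equation}
from the residuals $\widehat\eta_t$ of a fitted model.

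Luo et al. (2020) applied the kernelized Stein discrepancy (KSD) of Liu et al. (2016) and Chwialkowski et al. (2016) to the last $n_0$ residuals. Their Theorem 3.1 states that the statistic has the same null limit $\chi_0$ as with observed errors. It assumes a stationary parametric model, finite fourth moments, a $\sqrt n$-consistent estimator, and $n_0\asymp n^{1-\varepsilon}$ with $\varepsilon>1/2$. They left $\varepsilon\le1/2$ as an open problem, and their numerical work uses $n_0=n$.

One way to use the whole sample is to let the estimator enter the limit. For independent data this goes back to de Wet and Randles (1987), and it was carried out for the KSD by Br\"uck et al. (2025) and Huang and Niu (2025). For GARCH models, Henze et al. (2019) and Meintanis et al. (2024) treated normal and Student nulls with statistics based on characteristic functions. These results concern estimators that are asymptotically normal at the rate $\sqrt n$, and the calibration has to account for the estimator.

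Another way is to remove the estimation effect. Bai (2003), Bai and Chen (2008) and Khmaladze and Koul (2009) used martingale transforms, and Bontemps and Meddahi (2012) used projected moments. Escanciano (2024, 2026) developed Neyman orthogonal kernel tests of conditional moment restrictions. These devices remove the linear term in the estimation error, and the quadratic term is in general negligible only at the rate $o(n^{-1/4})$. Orthogonality of order $K$, with the associated rate $o(n^{-1/(2K+2)})$, is known for finite-dimensional estimating equations combined with sample splitting; see Mackey et al. (2018) and Bonhomme et al. (2024, 2026).

This paper studies statistics $\Sh_K$, $K=0,1,2,\dots$, of which $\Sh_0$ is that of Luo et al. (2020). The results are as follows.
\begin{enumerate}
\item For every $n_0\to\infty$, including $n_0=n$, the null limit of $n_0\Sh_K$ depends only on $p_0$, $K$ and the kernel, provided that the error of the fit is $o(n_0^{-1/(2K+2)})$ (Theorem \ref{thm1}). Every polynomial rate is covered by some $K$. The test is consistent against every fixed alternative (Theorem \ref{thm3}).
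\item For $K=0$ this answers the open problem. The limit $\chi_0$ holds for all $n_0=o(n)$ and in general no further, and we give the limit when $n_0/n\to\tau>0$ (Corollary \ref{cor1} and Theorem \ref{thm2}). The fourth moment is not needed. The condition of Luo et al. (2020) on initial values has to be modified, even when $\varepsilon>1/2$ (Example \ref{init}).
\item The rate in item 1 cannot be improved by any test that knows only the accuracy of the fit, and we find the exact power envelope of such tests (Theorem \ref{thm4}).
\item For a class of null densities that we call rigid, the level can be protected at an arbitrarily slow rate without losing root-$n$ power at accurate fits. For $d=1$, rigidity is also necessary (Theorems \ref{thm5} and \ref{thm6}).
\end{enumerate}

Several ingredients come from earlier work. Projecting on higher derivatives of a density is the device of Waterman and Lindsay (1996) and Bonhomme et al. (2024). In (\ref{model}) every error of fit acts on $\eta_t$ by an affine map, so a single finite-dimensional projection serves all models and estimators. We recover consistency by a term that vanishes under $H_0$, as in the power enhancement of Fan et al. (2015). Our lower bounds take the structure-agnostic viewpoint of Balakrishnan et al. (2023). Jin et al. (2025) found, by moment matching, that normal noise is an exceptional case in structure-agnostic estimation of treatment effects, and item 4 is a phenomenon of the same kind.

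Section 2 constructs the statistics, and Section 3 gives their asymptotic theory. Section 4 treats optimality and arbitrarily slow fits, and Section 5 concludes. The Appendices contain the proofs.

\section{KSD-based test statistics}

\subsection{Preliminaries on the KSD}

Write $|\cdot|$ for the Euclidean or Frobenius norm, and $\jb{x}=(1+|x|^2)^{1/2}$. The letters $c,c'$ denote positive constants that may change between occurrences, and $\eta,\eta'$ are independent with density $p_0$.

Let $s=\nabla\log p_0$. Let $k$ be a positive definite kernel on $\R^d$ with reproducing kernel Hilbert space $\mathcal H$, and let $\HH=\mathcal H^d$ have norm $\|\cdot\|$. The Stein feature and the Stein kernel are
\[
\xi(x)=s(x)k(x,\cdot)+\nabla_xk(x,\cdot)\in\HH,\qquad u(x,x')=(\xi(x),\xi(x'))_{\HH}.
\]
Explicitly, with $k=k(x,x')$,
\[
u(x,x')=s(x)^\top s(x')k+s(x)^\top\nabla_{x'}k+s(x')^\top\nabla_xk+\operatorname{tr}\nabla_{x,x'}k .
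\]
The KSD between $p$ and $p_0$ is $\|\int\xi p\|^2$. For a real function $h$, put $\mu(h)=E[\xi(\eta)h(\eta)]$.

\subsection{The projected test statistic}

If $(M_t,C_t^{1/2})$ is replaced by $(\widehat M_t,\widehat C_t^{1/2})$, the residual equals $\eta_t+b_t+A_t\eta_t$, where
\begin{equation}\label{err}
b_t=\widehat C_t^{-1/2}(M_t-\widehat M_t),\qquad A_t=\widehat C_t^{-1/2}C_t^{1/2}-\I_d .
\end{equation}
We call $e_t=(b_t,A_t)\in\R^{d+d^2}$ the \emph{error of the fit}. For $e=(b,A)$ with $\I_d+A$ invertible, the density of $\eta+b+A\eta$ is
\begin{equation}\label{pe}
p_e(x)=|\det(\I_d+A)|^{-1}p_0(y),\qquad y=(\I_d+A)^{-1}(x-b).
\end{equation}

\begin{defn}
For a multi-index $a$, let $h_a=\partial_e^ap_e|_{e=0}/p_0$. The tangent space of order $K$ is $\cT_K=\operatorname{span}\{h_a:1\le|a|\le K\}$, with $\cT_0=\{0\}$.
\end{defn}

Differentiating $\int fp_e=Ef(\eta+b+A\eta)$ for $f\in C_c^\infty$ shows that
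\begin{equation}\label{TK}
\cT_K=\operatorname{span}\{\partial^\gamma(x^\beta p_0)/p_0:\ 1\le|\gamma|\le K,\ |\beta|\le|\gamma|\}.
\end{equation}
These functions are computed from $s$ and its derivatives.

\begin{exam}
If $p_0$ is $N_d(0,\I_d)$, the function in (\ref{TK}) is a polynomial with leading term $\pm x^{\beta+\gamma}$. Thus $\cT_K$ consists of the centered polynomials of degree at most $2K$.
\end{exam}

Let $P_K$ be the orthogonal projection of $\HH$ on $\mu(\cT_K)$, and let $Q_K$ be the complementary projection. Stack the functions in (\ref{TK}) in a vector $H$, and set
\[
v(x)=E[u(x,\eta)H(\eta)],\qquad\Omega=E[H(\eta)u(\eta,\eta')H(\eta')^\top].
\]
Then $(P_K\xi(x),P_K\xi(x'))_\HH=v(x)^\top\Omega^+v(x')$, where $\Omega^+$ is the Moore--Penrose inverse. Let $n_0\le n$ tend to infinity, and put $\kappa_n=n_0^{-K/(K+1)}$. Our statistic is
\begin{equation}\label{stat}
\Sh_K=\frac{2}{n_0(n_0-1)}\sum_{n-n_0<i<j\le n}\Big\{u(\widehat\eta_i,\widehat\eta_j)-(1-\kappa_n)v(\widehat\eta_i)^\top\Omega^+v(\widehat\eta_j)\Big\}.
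\end{equation}
Neither $v$ nor $\Omega$ involves the model or the estimator. The small weight $\kappa_n$ left on the projected part is what makes the test consistent.

\section{Asymptotic theory}

\subsection{Technical assumptions}

The integer $K\ge0$ is fixed, and $\sum_t$ denotes the sum over $n-n_0<t\le n$. Put
\[
w(x)=(1+|s(x)|)\jb{x},\qquad \ell_K(e)=\min(|e|,|e|^{K+1}).
\]

\begin{assum}\label{a1}
The density $p_0$ is positive and continuously differentiable on $\R^d$, it has mean zero and covariance $\I_d$, and $s$ is Lipschitz. If $K\ge1$, then also $p_0\in C^{K+1}$ and $\int\jb{x}^{|\gamma|+1}|\partial^\gamma p_0|<\infty$ for $|\gamma|\le K+1$.
\end{assum}

\begin{assum}\label{a2}
(i) The partial derivatives of $k$ of orders zero to four are continuous and bounded.

(ii) If $\int\jb{x}|f|<\infty$ and $\int\xi f=0$, then $f$ is a multiple of $p_0$.
\end{assum}

\begin{assum}\label{a3}
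For each $n$ there are $N_n$ predictable sequences $(e^{(j)}_t)_t$, with $N_n$ nonrandom, and a random index $J\le N_n$ such that $\widetilde e_t=(\widetilde b_t,\widetilde A_t):=e_t^{(J)}$ and $\widetilde\eta_t=\eta_t+\widetilde b_t+\widetilde A_t\eta_t$ satisfy

(i) $\sum_t(1+|s(\widetilde\eta_t)|)\,|\widehat\eta_t-\widetilde\eta_t|=o_p(\sqrt{n_0})$;

(ii) $(1+\log N_n)\sum_tw(\eta_t)^2|\widetilde e_t|^2=o_p(n_0)$.
\end{assum}

\begin{assum}\label{a4}
$\sum_t\ell_K(\widetilde e_t)=o_p(\sqrt{n_0})$.
\end{assum}

In a fixed parametric model with finite-dimensional $\theta$, let $g_t(\theta)=C^{-1/2}(I_{t-1};\theta)\{Y_t-M(I_{t-1};\theta)\}$, and let $e_t(\theta)$ be the corresponding error (\ref{err}), so that $e_t(\theta_0)=0$. The residuals are $\widehat\eta_t=g_t(\widehat\theta_n)+\widehat R_t(\widehat\theta_n)$, where $\widehat R_t$ is the effect of the initial values. For such models we will deduce Assumptions \ref{a3}--\ref{a4} from the next condition and a rate for $\widehat\theta_n$.

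\begin{assum}\label{a5}
On a ball $\Theta_0$ centered at $\theta_0$,

(i) $|e_t(\theta)-e_t(\theta')|\le L_t|\theta-\theta'|$, where $L_t$ is predictable and $\sup_tEL_t^{\max(2,K+1)}<\infty$;

(ii) $\sum_{t\ge1}R_t^2<\infty$ almost surely, where $R_t=\sup_{\theta\in\Theta_0}|\widehat R_t(\theta)|$.
\end{assum}

We comment on these conditions in turn. Assumption \ref{a1} holds for every $K$ when $p_0$ is normal, skew-normal, or Student with $\nu>2$ degrees of freedom. The first two are Schwartz functions, and the third satisfies $|\partial^\gamma p_0|\le c\jb{x}^{-|\gamma|}p_0$.

The Gaussian kernel satisfies Assumption \ref{a2}. Indeed, $\int\xi f$ is the convolution of a Gaussian function with the distribution $sf-\nabla f$. If it vanishes, Fourier transformation gives $\nabla f=sf$, that is, $\nabla(f/p_0)=0$.

Assumption \ref{a4} is the rate condition. It holds if $(n_0^{-1}\sum_t|\widetilde e_t|^{K+1})^{1/(K+1)}=o_p(n_0^{-1/(2K+2)})$. Assumption \ref{a3} limits overfitting. The index $J$ may depend on the whole sample, and $\log N_n$ plays the role of a metric entropy.

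Suppose that $\widehat M_t$ and $\widehat C_t$ are computed by any method from the data before time $t$. Then we may take $N_n=1$ and $\widetilde\eta_t=\widehat\eta_t$, and under $H_0$ Assumption \ref{a3} follows from Assumption \ref{a4}. To see this, note that
\[
\sum_t|e_t|^2\le\sum_t|e_t|1\{|e_t|\le1\}+\Big(\sum_t\ell_K(e_t)\Big)^2=o_p(n_0),
\]
and apply Lenglart's inequality with $Ew(\eta)^2<\infty$ (Lemma \ref{lem1}).

For $K\le1$, Assumption \ref{a5}(i) follows from Assumptions 3.1 and 3.3(i) of Luo et al. (2020). One takes $L_t^2=E[\sup_\theta|\nabla_\theta g_t(\theta)|^2\mid\cF_{t-1}]$ and uses $E|b+A\eta_t|^2=|e|^2$. Assumption \ref{a5}(ii) holds whenever the initial values are forgotten geometrically. It replaces their condition $\sum_{t\ge1}ER_t^4<\infty$, for the reason given in Example \ref{init}.

\subsection{Asymptotics of $\Sh_K$}

Let $G$ be a centered Gaussian element of $\HH$ with the covariance of $\xi(\eta)$. Let $\lambda_{K,1},\lambda_{K,2},\dots$ be the eigenvalues of the covariance operator of $Q_K\xi(\eta)$. The nonzero ones are those of the kernel $u(x,x')-v(x)^\top\Omega^+v(x')$ on $L^2(p_0)$. Let $\mathcal Z_1,\mathcal Z_2,\dots$ be independent $N(0,1)$ variables. The main result is the following.

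\begin{thm}\label{thm1}
Suppose Assumptions \ref{a1}, \ref{a2}(i), \ref{a3} and \ref{a4} hold. Then, under $H_0$, for any $n_0\to\infty$ with $n_0\le n$,
\[
n_0\Sh_K\xrightarrow{d}\chi_K:=\|Q_KG\|^2-E\|Q_KG\|^2\overset{d}{=}\sum_{j\ge1}\lambda_{K,j}(\mathcal Z_j^2-1).
\]
\end{thm}

\begin{cor}\label{cor1}
In a parametric model, suppose Assumptions \ref{a1}, \ref{a2}(i) and \ref{a5} hold, and
\[
n_0\,|\widehat\theta_n-\theta_0|^{2K+2}\xrightarrow{p}0 .
\]
Then $n_0\Sh_K\xrightarrow{d}\chi_K$ under $H_0$.
\end{cor}

With a $\sqrt n$-consistent estimator, $\Sh_0$ therefore has the limit $\chi_0$ for every $n_0=o(n)$, and $\Sh_1$ has a nuisance-free limit for $n_0=n$. Slower estimators arise under the null hypotheses of interest. In a univariate GARCH model with Student errors and $2<\nu<4$, the Gaussian quasi-maximum likelihood estimator has rate $n^{-(1-2/\nu)}$ and a non-normal limit (Hall and Yao, 2003). The rate condition then holds with $n_0=n$ as soon as $(2K+2)(1-2/\nu)>1$.

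The next theorem covers the remaining subsample sizes for $\Sh_0$. Its case $\tau=1$ is the time series counterpart of the limits in Br\"uck et al. (2025) and Huang and Niu (2025).

\begin{thm}\label{thm2}
Suppose $H_0$ and Assumptions \ref{a1}, \ref{a2}(i) and \ref{a5} hold with $K=0$, and $e_t(\cdot)$ is almost surely differentiable at $\theta_0$. Suppose
\[
\sqrt n(\widehat\theta_n-\theta_0)=n^{-1/2}\sum_{t=1}^n\psi_t+o_p(1),
\]
where the $\psi_t$ are square integrable $(\cF_t)$-martingale differences and $(\eta_t,e_t(\cdot),\psi_t)$ is stationary and ergodic. Put $D=E[\nabla\xi(\eta_t)\nabla_\theta g_t(\theta_0)]$. If $n_0/n\to\tau\in[0,1]$, then
\[
n_0\Sh_0\xrightarrow{d}\sum_{j\ge1}\lambda_j(\tau)\mathcal Z_j^2-\sum_{j\ge1}\lambda_{0,j},
\]
where the $\lambda_j(\tau)$ are the eigenvalues of $\Lambda_\tau=(1-\tau)\operatorname{Cov}\{\xi(\eta_t)\}+\tau\operatorname{Cov}\{\xi(\eta_t)+D\psi_t\}$.
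\end{thm}

\begin{exam}\label{loc}
Take $Y_t=\theta_0+\eta_t$ with $d=1$, normal errors, the Gaussian kernel and the sample mean. Then $\psi_t=\eta_t$ and $D=-E\xi'(\eta)=-E[\xi(\eta)\eta]$, which is nonzero by Assumption \ref{a2}(ii). The limit in Theorem \ref{thm2} has mean $-\tau\|D\|^2$. Hence $n_0\Sh_0\xrightarrow{d}\chi_0$ if and only if $n_0=o(n)$.
\end{exam}

\begin{exam}\label{init}
The condition $\sum_{t\ge1}ER_t^4<\infty$ is not sufficient for the limit $\chi_0$, whatever the choice of $n_0=o(n)$. Modify Example \ref{loc} by setting $M(I_{t-1};\theta)=\theta+m_j$, where $j$ is the least positive integer with $Y_{t-j}=0$, and $M=\theta$ if there is none. The data are unchanged, but zero initial values give $\widehat R_t=-m_t$. Choose a subsequence of sample sizes along which the windows $(n-n_0,n]$ are disjoint and $1/n_0$ is summable. Put $m_t=n_0^{-1/2}$ on each window and $m_t=0$ elsewhere. Then $\sum_{t\ge1}m_t^4<\infty$. Along the subsequence, the residuals are those of Example \ref{loc} with the estimator $\widehat\theta_n+n_0^{-1/2}$. By (\ref{ident}) and (\ref{lin}) below, the limit of $n_0\Sh_0$ is $\|G+D\|^2-E\|G\|^2$, whose mean is positive.
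\end{exam}

We turn to power. Let $\cL$ be the space of centered functions in $L^2(p_0)$, with norm $\|\cdot\|_0$. We say that densities $p^{(n)}$ have \emph{direction} $h\in\cL$ if
\[
\sqrt n\big(\sqrt{p^{(n)}}-\sqrt{p_0}\big)\to\tfrac12h\sqrt{p_0}\quad\text{in }L^2(\R^d).
\]
The $p^{(n)}$ need not be standardized. For local alternatives we take $n_0=n$ and regard the residuals as functions of $\eta_1,\dots,\eta_n$ and an independent initial state. Only the density of $\eta_1,\dots,\eta_n$ changes, from $p_0$ to $p^{(n)}$. Let $c_\alpha$ be the upper $\alpha$-quantile of $\chi_K$, for $0<\alpha<1$.

\begin{thm}\label{thm3}
Suppose Assumptions \ref{a1}--\ref{a2} hold.

(i) If $p\ne p_0$ is fixed and $\sum_t|\widehat\eta_t-\eta_t|^2=o_p(n_0)$, then $n_0\Sh_K\xrightarrow{p}\infty$.

(ii) If Assumptions \ref{a3}--\ref{a4} hold under $H_0$, then in direction $h$,
\[
n\Sh_K\xrightarrow{d}\|Q_K(G+\mu(h))\|^2-E\|Q_KG\|^2,
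\]
and $\lim P(n\Sh_K>c_\alpha)>\alpha$ if and only if $h\notin\cT_K$.
\end{thm}

\subsection{The computation of critical values}

The model never has to be simulated or refitted.

Step 1. Compute $v$ and $\Omega$ from $p_0$, $k$ and $K$.

Step 2. Draw $n_0$ independent variables from $p_0$, and evaluate $n_0\Sh_K$ with them in place of the residuals.

Step 3. Repeat Step 2, and take the upper $\alpha$-quantile of the values obtained.

Theorem \ref{thm1} applies to the simulated samples with $\widetilde e_t=0$, and under Assumption \ref{a2} the law of $\chi_K$ has no atoms (see the proof of Theorem \ref{thm3}). So the test has asymptotic size $\alpha$ when the number of repetitions tends to infinity.

\section{Optimality and arbitrarily slow fits}

In this section $n_0=n$.

\subsection{The power envelope}

Consider residuals $\widehat\eta_t=\eta_t+b_t+A_t\eta_t$ with nonrandom errors $e_t$ and invertible $\I_d+A_t$. They arise in (\ref{model}) when $M_t=b_t$, $C_t^{1/2}=\I_d+A_t$ and the fit is $(0,\I_d)$. The residuals then coincide with the data.

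\begin{defn}
Let $\cE_n$ be a set of such sequences $(e_1,\dots,e_n)$. A sequence of tests $\phi_n$ is \emph{valid} over $\cE_n$ if $\limsup_n\sup_{\cE_n}E\phi_n\le\alpha$ under $H_0$. In direction $h$, its \emph{guaranteed power} is $\limsup_n\inf_{\cE_n}E\phi_n$. Its \emph{power at the exact fit} is $\limsup_nE\phi_n$ when all $e_t=0$.
\end{defn}

Put $\cE_n(K,r)=\{n^{-1}\sum_t\ell_K(e_t)\le r^{K+1}\}$. By Theorem \ref{thm1}, the test based on $\Sh_K$ is valid over $\cE_n(K,r_n)$ when $r_n=o(n^{-1/(2K+2)})$. For the envelope we assume that, for some $\epsilon\in(0,1/2]$,
\begin{equation}\label{dom}
\int\overline p^{\,2}/\underline p<\infty,\qquad\text{where}\quad\overline p=\sup_{|e|\le\epsilon,\,|a|\le K+1}|\partial_e^ap_e|,\quad\underline p=\inf_{|e|\le\epsilon}p_e .
\end{equation}
For Student densities the integrand is at most $cp_0$. For normal and skew-normal densities it is at most a polynomial times $\exp(c\epsilon|x|^2)p_0$. So (\ref{dom}) holds in all three cases. Let $\Pi_K$ be the orthogonal projection of $\cL$ on $\cT_K$. Let $\Phi$ be the $N(0,1)$ distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

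\begin{thm}\label{thm4}
Suppose Assumption \ref{a1} holds, and consider the tests that are valid over $\cE_n(K,r_n)$.

(i) If $r_nn^{1/(2K+2)}\to\infty$, each of them has power at most $\alpha$ in every direction, even at the exact fit.

(ii) Let $K\ge1$ and let (\ref{dom}) hold. If $r_nn^{1/(2K+2)}\to0$ and $r_nn^{1/(2K)}\to\infty$, the supremum of their guaranteed powers in direction $h$ equals
\[
\Phi\big(\|h-\Pi_Kh\|_0-z_\alpha\big).
\]
\end{thm}

Part (i) shows that the order $\sqrt{n}$ in Assumption \ref{a4} is a limit for all tests with root-$n$ power. By part (ii) and Theorem \ref{thm3}(ii), in the stated range $\Sh_K$ has guaranteed power above $\alpha$ in exactly those directions in which some valid test does.

\subsection{Arbitrarily slow fits}

One may instead ask that the level be safe for very inaccurate fits, and that root-$n$ power be retained when the fit happens to be accurate. Whether this is possible depends on $p_0$. In this subsection Assumption \ref{a1} is imposed with $K=2$.

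For a positive semidefinite matrix $S$ of order $d+d^2$, put $h_S=\sum_{i,j}S_{ij}\partial_{e_i}\partial_{e_j}p_e|_{e=0}/p_0$. Write $S=\sum_ie^{[i]}e^{[i]\top}$ with $e^{[i]}=(b^{[i]},A^{[i]})$, and let $\sigma_i(x)=b^{[i]}+A^{[i]}x$ and $\Sigma=\sum_i\sigma_i\sigma_i^\top$. The calculation behind (\ref{TK}) gives $p_0h_S=\sum_{j,l}\partial_j\partial_l(\Sigma_{jl}p_0)$. Thus $h_S\in\cT_1$ means that
\begin{equation}\label{FP}
\tfrac12\sum_{j,l}\partial_j\partial_l(\Sigma_{jl}p_0)=\operatorname{div}(\sigma_0p_0)
\end{equation}
for an affine map $\sigma_0$. This is the stationary Fokker--Planck equation of a linear diffusion.

\begin{defn}
The density $p_0$ is \emph{rigid} if $h_S\notin\cT_1$ for every nonzero $S\succeq0$.
\end{defn}

The quadratic part of the estimation effect lies in the convex cone $\cK=\{Q_1\mu(h_S):S\succeq0\}$. For rigid $p_0$ it dominates all higher-order terms, as in the strong identifiability argument of Chen (1995) for mixtures. The data therefore supply a bound for those terms. Given any $r_n\to0$, choose $\rho_n\to0$ with $r_n+n^{-1/2}=o(\rho_n)$. With $X_n=n^{-1/2}\sum_t\xi(\widehat\eta_t)$, define
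\[
\Th=\big\{\dist(Q_1X_n,\cK)-\rho_n\|Q_1X_n\|\big\}_++\frac{\|X_n\|}{\rho_n\sqrt n}.
\]
Let $t_\alpha$ be the upper $\alpha$-quantile of $\dist(Q_1G,\cK)$.

\begin{thm}\label{thm5}
Suppose $p_0$ is rigid and Assumption \ref{a2} holds. Suppose that, under $H_0$, Assumption \ref{a3} holds and
\begin{equation}\label{slow}
\sum_t|\widetilde e_t|1\{|\widetilde e_t|>r_n\}=o_p(\sqrt n).
\end{equation}

(i) Under $H_0$, $\limsup P(\Th>t_\alpha)\le\alpha$.

(ii) Under the conditions of Theorem \ref{thm3}(i), $\Th\xrightarrow{p}\infty$.

(iii) If Assumption \ref{a4} also holds under $H_0$ with $K=1$, then $\Th\xrightarrow{d}\dist(Q_1(G+\mu(h)),\cK)$ in direction $h$. If $h\notin\cT_1+\{h_S:S\succeq0\}$, the limiting power in direction $mh$ tends to one as $m\to\infty$.
\end{thm}

A univariate density is of \emph{Pearson type IV} if its score is an affine function divided by a quadratic without real zeros. This class includes the Student densities. Its link with diffusions is classical (see Forman and S\o rensen, 2008), and Le et al. (2026) relate differential equations of this kind to the non-identifiability of normal and Student mixtures.

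\begin{thm}\label{thm6}
(i) If $d=1$, then $p_0$ is rigid if and only if it is neither normal nor of Pearson type IV. A product of rigid univariate densities is rigid.

(ii) Let $p_0$ be normal or Student on $\R^d$, or of Pearson type IV on $\R$. Let $r_nn^\delta\to\infty$ for every $\delta>0$. Then every test that is valid over $\{\max_t|e_t|\le r_n\}$ has power at most $\alpha$ at the exact fit, in every direction.
\end{thm}

For example, take $r_n=1/\log n$. A null law with independent logistic components admits a valid test with root-$n$ power at accurate fits. A normal or Student null law does not.

\section{Concluding remarks}

The original KSD statistic keeps its nuisance-free limit on any $o(n)$ residuals. After a projection that depends only on the null density and the kernel, all residuals can be used, and any polynomial rate of estimation suffices. The resulting loss of local power is confined to directions in which no valid test has guaranteed power.

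The lower bounds concern tests that rely only on the accuracy of the fit. They do not prevent a gain from re-estimating a correctly specified parametric model. The kernel and the order $K$ are fixed throughout, and we have not studied their data-driven choice or the finite-sample behavior of the tests.

\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\setcounter{lem}{0}
\section*{Appendices}

\subsection{The expansion of $\Sh_K$}

Define
\[
X_n=n_0^{-1/2}\sum_t\xi(\widehat\eta_t),\qquad G_n=n_0^{-1/2}\sum_t\xi(\eta_t),\qquad\Gamma(e)=E\xi(\eta+b+A\eta).
\]
Let $U_n=Q_K+\sqrt{\kappa_n}P_K$. The summand in (\ref{stat}) is $(U_n\xi(\widehat\eta_i),U_n\xi(\widehat\eta_j))_\HH$, so
\begin{equation}\label{ident}
(n_0-1)\Sh_K=\|Q_KX_n\|^2+\kappa_n\|P_KX_n\|^2-\frac1{n_0}\sum_t\|U_n\xi(\widehat\eta_t)\|^2 .
\end{equation}

Under Assumption \ref{a2}(i), the map $x\mapsto k(x,\cdot)$ into the separable space $\mathcal H$ is twice continuously differentiable, and the inner products of its derivatives are the corresponding mixed derivatives of $k$ (Steinwart and Christmann, 2008, Lemma 4.34). The map and its first two derivatives are therefore bounded. Now
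\begin{align*}
\xi(x')-\xi(x)={}&\{s(x')-s(x)\}k(x',\cdot)+s(x)\{k(x',\cdot)-k(x,\cdot)\}\\
&+\nabla_{x'}k(x',\cdot)-\nabla_xk(x,\cdot).
\end{align*}
Since $s$ is Lipschitz, we obtain
\begin{equation}\label{lip}
\|\xi(x)\|\le c\jb{x},\qquad\|\xi(x')-\xi(x)\|\le c(1+|s(x)|)|x'-x|.
\end{equation}
As $|b+Ax|\le|e|\jb{x}$, it follows that
\begin{equation}\label{lip2}
\|\xi(x+b+Ax)-\xi(x)\|\le c\,w(x)|e|.
\end{equation}

\begin{lem}\label{lem1}
Suppose Assumptions \ref{a1} and \ref{a2}(i) hold. Then

(i) $Ew(\eta)^2<\infty$ and $E\xi(\eta)=0$;

(ii) $\|\Gamma(e)\|\le c|e|$, and $\Gamma$ is differentiable at $0$ with $\Gamma'(0)e=E[\nabla\xi(\eta)(b+A\eta)]$;

(iii) for $|e|\le1/2$,
\[
\Big\|\Gamma(e)-\sum_{1\le|a|\le K}\frac{e^a}{a!}\mu(h_a)\Big\|\le c|e|^{K+1},
\]
and $\|Q_K\Gamma(e)\|\le c\,\ell_K(e)$ for all $e$.
\end{lem}

\begin{lem}\label{lem2}
Let $D_t$ be finitely many conditionally square integrable martingale differences in a separable Hilbert space. Put $V=\sum_t\{\|D_t\|^2+E[\|D_t\|^2\mid\cF_{t-1}]\}$. Then, for $x,y>0$,
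\[
P\Big(\Big\|\sum_tD_t\Big\|>x,\ V\le y\Big)\le\exp\Big(\frac12-\frac{x^2}{4y}\Big).
\]
\end{lem}

\begin{lem}\label{lem3}
Suppose $H_0$ and Assumptions \ref{a1}, \ref{a2}(i) and \ref{a3} hold. Then
\[
X_n=G_n+n_0^{-1/2}\sum_t\Gamma(\widetilde e_t)+o_p(1),\qquad\sum_t\|\xi(\widehat\eta_t)-\xi(\eta_t)\|^2=o_p(n_0).
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem1}.} (i) Take $\varphi\in C_c^\infty$ with $0\le\varphi\le1$ and $\varphi=1$ near $0$. For $R\ge1$, the function $f_R(x)=\varphi(x/R)\jb{x}^2$ satisfies $|\nabla f_R|\le c\jb{x}$. We also have $|s|\le c\jb{x}$, and $\operatorname{div}s$ is essentially bounded. Integration by parts gives
\[
\int f_R|s|^2p_0=\int f_R\,s^\top\nabla p_0=-\int(f_R\operatorname{div}s+s^\top\nabla f_R)p_0\le cE\jb{\eta}^2 .
\]
Fatou's lemma yields $Ew(\eta)^2<\infty$. The value of $E\xi(\eta)$ at $x'$ is $\int\nabla_x\{k(x,x')p_0(x)\}dx$. This is zero because $k(\cdot,x')p_0$ and its gradient are integrable.

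(ii) The bound follows from (i) and (\ref{lip2}). By Rademacher's theorem $s$, and hence $\xi$, is differentiable almost everywhere. Dominated convergence, justified by (\ref{lip2}), gives the derivative.

(iii) For $K=0$ this is (ii). Let $K\ge1$. The derivatives of $y$ in (\ref{pe}) with respect to $b_i$ and $A_{ij}$ are minus the $i$th column of $(\I_d+A)^{-1}$, multiplied by $1$ and by $y_j$ respectively. By induction,
\begin{equation}\label{der}
\partial_e^ap_e(x)=\sum_{|\beta|\le|\gamma|\le|a|}c_{a\beta\gamma}(e)\,y^\beta(\partial^\gamma p_0)(y),
\end{equation}
with coefficients that are smooth on $|e|\le1/2$. On that set $\jb{x}$ and $\jb{y}$ are comparable. A change of variables and Assumption \ref{a1} show that $\int\jb{x}|\partial_e^ap_e|$ is bounded there for $|a|\le K+1$. Taylor's formula with integral remainder then gives
\begin{equation}\label{taylor}
\int\jb{x}\Big|p_e-p_0-\sum_{1\le|a|\le K}\frac{e^a}{a!}h_ap_0\Big|\le c|e|^{K+1},\qquad|e|\le1/2 .
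\end{equation}
Since $\int p_e=1$, this also shows that each $h_a$ is centered. The expansion of $\Gamma(e)=\int\xi p_e$ follows from (\ref{taylor}) and (\ref{lip}). The projection $Q_K$ annihilates its polynomial part. For $|e|>1/2$ use (ii). \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem2}.} We combine the supermartingale of Bercu and Touati (2008) with the method of mixtures of de la Pe\~na et al. (2004). Projections decrease $V$, so by monotone approximation it suffices to treat a finite-dimensional space. Put $T=\sum_tD_t$ and $W=\sum_t\{D_tD_t^\top+E[D_tD_t^\top\mid\cF_{t-1}]\}$.

For all real $z$ we have $\exp(z-z^2/2)\le1+z+z^2/2$, because the derivative of $\log(1+z+z^2/2)-z+z^2/2$ has the sign of $z$. Successive conditioning gives $E\exp(\zeta^\top T-\zeta^\top W\zeta/2)\le1$ for every vector $\zeta$. Integrating over $\zeta\sim N(0,\I/y)$, we get
\[
E\Big[\det(\I+W/y)^{-1/2}\exp\big\{\tfrac12T^\top(y\I+W)^{-1}T\big\}\Big]\le1 .
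\]
On $\{\operatorname{tr}W=V\le y\}$, the determinant is at most $\exp(1)$ and $y\I+W\preceq2y\I$. Markov's inequality completes the proof. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem3}.} By (\ref{lip}) and Assumption \ref{a3}(i), $\sum_t\|\xi(\widehat\eta_t)-\xi(\widetilde\eta_t)\|=o_p(\sqrt{n_0})$. The corresponding sum of squares is then $o_p(n_0)$. So we may replace $\widehat\eta_t$ by $\widetilde\eta_t$ in both claims, and the second follows from (\ref{lip2}) and Assumption \ref{a3}(ii).

For each fixed $j$, the variables
\[
D_t^{(j)}=\xi(\eta_t+b^{(j)}_t+A^{(j)}_t\eta_t)-\xi(\eta_t)-\Gamma(e_t^{(j)})
\]
are martingale differences. By (\ref{lip2}), Lemma \ref{lem1} and $w\ge1$, the associated quantity in Lemma \ref{lem2} satisfies $V^{(j)}\le c\sum_tw(\eta_t)^2|e_t^{(j)}|^2$. Assumption \ref{a3}(ii) provides $\epsilon_n\to0$ such that $P(V^{(J)}>y_n)\to0$, where $y_n=\epsilon_nn_0/(1+\log N_n)$. For $x>0$, Lemma \ref{lem2} and a union bound give
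\[
P\Big(\Big\|\sum_tD_t^{(J)}\Big\|>x\sqrt{n_0}\Big)\le P(V^{(J)}>y_n)+N_n\exp\Big\{\frac12-\frac{x^2(1+\log N_n)}{4\epsilon_n}\Big\}\to0 .
\]
This proves the first claim. \qed

\subsection{Proofs of Theorems \ref{thm1}--\ref{thm3} and Corollary \ref{cor1}}

\noindent\textbf{Proof of Theorem \ref{thm1}.} The central limit theorem in $\HH$ gives $G_n\xrightarrow{d}G$. By Lemmas \ref{lem1}(iii) and \ref{lem3} and Assumption \ref{a4},
\begin{equation}\label{QX}
Q_KX_n=Q_KG_n+o_p(1).
\end{equation}
If $K=0$, then $P_K=0$. If $K\ge1$, then $\kappa_n\to0$, and H\"older's inequality gives
\[
\sum_t|\widetilde e_t|\le n_0^{K/(K+1)}\Big(\sum_t\ell_K(\widetilde e_t)\Big)^{1/(K+1)}+\sum_t\ell_K(\widetilde e_t)=o_p\big(\sqrt{n_0/\kappa_n}\big).
\]
Lemmas \ref{lem1}(ii) and \ref{lem3} then show that $\kappa_n\|P_KX_n\|^2=o_p(1)$. In both cases the average in (\ref{ident}) tends to $E\|Q_K\xi(\eta)\|^2=E\|Q_KG\|^2$, by Lemma \ref{lem3} and the law of large numbers. Hence
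\begin{equation}\label{oracle}
n_0\Sh_K=\|Q_KG_n\|^2-E\|Q_KG\|^2+o_p(1).
\end{equation}
The series form of the limit follows by expanding $Q_KG$ in the eigenvectors of its covariance. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor1}.} We first verify Assumption \ref{a3} whenever $P(|\widehat\theta_n-\theta_0|\le\delta_n)\to1$ and $\delta_n^2\log n_0\to0$. Take a $1/n_0$-net in the ball of radius $\delta_n$ about $\theta_0$, with $\log N_n=O(\log n_0)$. Each point $\theta$ of the net defines a predictable sequence $e_t(\theta)$. Let $\widetilde\theta$ be a point of the net nearest to $\widehat\theta_n$, and let $\widetilde e_t=e_t(\widetilde\theta)$. Then $|\widetilde e_t|\le L_t\delta_n$. Since $E[L_t^2w(\eta_t)^2]=EL_t^2\,Ew(\eta)^2$, the left side of Assumption \ref{a3}(ii) is $O_p(n_0\delta_n^2\log n_0)=o_p(n_0)$.

Put $B_t=(1+L_t)\jb{\eta_t}$, so that $\sup_tEB_t^2<\infty$. With probability tending to one, $1+|s(\widetilde\eta_t)|\le cB_t$ and $|\widehat\eta_t-\widetilde\eta_t|\le R_t+B_t/n_0$ for all $t$. We have $\sum_tB_t^2/n_0=O_p(1)$, and for fixed $m$,
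\[
\frac1{\sqrt{n_0}}\sum_tB_tR_t\le\frac1{\sqrt{n_0}}\sum_{t=1}^mB_tR_t+\Big(\frac1{n_0}\sum_tB_t^2\Big)^{1/2}\Big(\sum_{t>m}R_t^2\Big)^{1/2}.
\]
Letting $n\to\infty$ and then $m\to\infty$ proves Assumption \ref{a3}(i).

Under the hypothesis of the corollary we can choose $\delta_n=o(n_0^{-1/(2K+2)})$. Then $\sum_t\ell_K(\widetilde e_t)\le\delta_n^{K+1}\sum_tL_t^{K+1}=o_p(\sqrt{n_0})$, and Theorem \ref{thm1} applies. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}.} At first we use only that $\sqrt{n_0}(\widehat\theta_n-\theta_0)=O_p(1)$. The preceding proof, with $\delta_n=n_0^{-1/3}$, gives Assumption \ref{a3} and $\widetilde\theta-\widehat\theta_n=O_p(1/n_0)$. Let $\dot e_t$ be the derivative of $e_t(\cdot)$ at $\theta_0$, and put
\[
\omega_t(\delta)=\sup_{0<|\theta-\theta_0|\le\delta}\frac{\|\Gamma(e_t(\theta))-\Gamma'(0)\dot e_t(\theta-\theta_0)\|}{|\theta-\theta_0|}.
\]
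By Lemma \ref{lem1}(ii), $\omega_t(\delta)\le cL_t$ and $\omega_t(\delta)\to0$ as $\delta\to0$. Stationarity and dominated convergence give $n_0^{-1}\sum_t\omega_t(\delta_n)=o_p(1)$. The ergodic theorem gives $n_0^{-1}\sum_t\dot e_t\xrightarrow{p}E\dot e_1$. Moreover $\Gamma'(0)E\dot e_1=D$, because $\dot e_t$ is independent of $\eta_t$. Lemma \ref{lem3} now yields
\begin{equation}\label{lin}
X_n=G_n+D\sqrt{n_0}(\widehat\theta_n-\theta_0)+o_p(1),\qquad\frac1{n_0}\sum_t\|\xi(\widehat\eta_t)\|^2\xrightarrow{p}E\|G\|^2 .
\end{equation}

Up to $o_p(1)$, $X_n$ is therefore the sum over $1\le t\le n$ of the martingale differences
\[
n_0^{-1/2}\xi(\eta_t)1\{t>n-n_0\}+n^{-1}\sqrt{n_0}\,D\psi_t .
\]
In each fixed direction of $\HH$, the Lindeberg condition holds by stationarity and square integrability. By the ergodic theorem, the sum of the conditional variances converges to the quadratic form of
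\[
E[\xi\otimes\xi]+\tau E[\xi\otimes D\psi+D\psi\otimes\xi+D\psi\otimes D\psi]=\Lambda_\tau,
\]
where $\xi=\xi(\eta_t)$ and $\psi=\psi_t$. The sequence $X_n$ is tight, because $G_n$ is tight and $D$ has finite rank. By the martingale central limit theorem, $X_n\xrightarrow{d}N(0,\Lambda_\tau)$. Substitution in (\ref{ident}) proves the result. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm3}.} (i) By (\ref{lip}), the Cauchy--Schwarz inequality and the law of large numbers, $n_0^{-1/2}X_n\xrightarrow{p}\int\xi p$, and the average in (\ref{ident}) is $O_p(1)$. The limit $\int\xi p$ is nonzero by Assumption \ref{a2}(ii). Thus
\[
(n_0-1)\Sh_K\ge n_0^{1/(K+1)}\|n_0^{-1/2}X_n\|^2-O_p(1)\xrightarrow{p}\infty .
\]

(ii) Under $H_0$, the log-likelihood ratio of the errors is $n^{-1/2}\sum_th(\eta_t)-\|h\|_0^2/2+o_p(1)$ (van der Vaart, 1998, Lemma 25.14). The alternatives are therefore contiguous, so (\ref{oracle}) remains true under them. Le Cam's third lemma gives $G_n\xrightarrow{d}G+\mu(h)$, which proves the stated convergence.

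The limit has no atoms. Indeed, $\mu$ is injective on $\cL$ by Assumption \ref{a2}(ii), and $P_K$ has finite rank. So there is $f\in\cL$ with $\|f\|_0=1$, $P_K\mu(f)=0$ and $\mu(f)\ne0$. We can write $G=G'+\mathcal Z\mu(f)$ with $\mathcal Z\sim N(0,1)$ independent of $G'$. Given $G'$, the limit is a nonconstant quadratic in $\mathcal Z$.

By Assumption \ref{a2}(ii), $Q_K\mu(h)=0$ if and only if $h\in\cT_K$, and then the limiting power is $\alpha$. Otherwise, in an eigenbasis,
\[
\|Q_K(G+\mu(h))\|^2=\sum_j(\lambda_{K,j}^{1/2}\mathcal Z_j+m_j)^2,
\]
where some $m_j\ne0$. The Cauchy--Schwarz inequality gives $|m_j|\le\lambda_{K,j}^{1/2}\|h\|_0$, so $\lambda_{K,j}>0$ for that index. A noncentral $\chi_1^2$ distribution function lies strictly below the central one at every positive point. Conditioning on the other terms shows that the limiting power exceeds $\alpha$. \qed

\subsection{Proofs of Theorems \ref{thm4}--\ref{thm6}}

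We use two facts about directions. First, suppose that $p_0(1+h_n/\sqrt n)$ are densities and $\|h_n-h\|_0\to0$. Then they have direction $h$, since $\sqrt n\{(1+h_n/\sqrt n)^{1/2}-1\}=h_n/\{1+(1+h_n/\sqrt n)^{1/2}\}$. Second, squared Hellinger distance is subadditive over products. So if two sequences have directions $h$ and $h'$, the total variation distance $\mathrm{TV}_n$ between their $n$-fold products satisfies
\begin{equation}\label{tv}
\limsup_n\mathrm{TV}_n\le\|h-h'\|_0/2 .
\end{equation}
The same bound holds for the residuals, uniformly in $(e_t)$. It therefore suffices to prove each upper bound on power for a dense set of directions, with one sequence of densities for each direction.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm4}.} (i) Let $h\in\cL$ satisfy $|h|\le m$, and let $B$ have density $f=p_0(1+h/m)$ and be independent of $\eta$. Choose $\epsilon_n\in(0,1)$ so small that the law of $B+\epsilon_n\eta$ is within $n^{-2}$ of $f$ in total variation. This is possible because translation is continuous in $L^1$.

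Draw $e_1,\dots,e_n$ independently. Each is a copy of $(B,(\epsilon_n-1)\I_d)$ with probability $m/\sqrt n$, and is zero otherwise. Then $E\ell_K(e_t)\le E|e_t|=O(n^{-1/2})=o(r_n^{K+1})$. By Markov's inequality, the sequence lies in $\cE_n(K,r_n)$ with probability tending to one. A valid test thus rejects with probability at most $\alpha+o(1)$ under this mixture of null laws. Under the mixture the residuals are i.i.d., with a density within $n^{-2}$ of
\[
(1-m/\sqrt n)p_0+(m/\sqrt n)f=p_0(1+h/\sqrt n).
\]
The $n$-fold products differ by at most $1/n$ in total variation, which proves (i).

(ii) \emph{Upper bound.} Let $h\in\cL$ be bounded and continuous, and take $p^{(n)}=p_0(1+h/\sqrt n)$. Write $r=r_n$ and $\Pi_Kh=\sum_{1\le|a|\le K}\zeta_ah_a$. Let $Z$ be uniform on the unit ball of $\R^{d+d^2}$. The Gram matrix of the monomials of degree at most $K$ is nonsingular. Hence there are polynomials $f_a$, $1\le|a|\le K$, with
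\begin{equation}\label{dual}
E[f_a(Z)Z^{a'}]=a!\,1\{a=a'\},\qquad0\le|a'|\le K .
\end{equation}
The weight
\begin{equation}\label{weight}
W_n=1+n^{-1/2}\sum_{1\le|a|\le K}\zeta_ar^{-|a|}f_a(Z)
\end{equation}
has mean one. It tends to one uniformly, because $\sqrt n\,r^K\to\infty$.

Under the null, draw the $e_t$ independently from the law of $rZ$ reweighted by $W_n$. Under the alternative, draw them from the unweighted law. All draws lie in $\cE_n(K,r)$. The residuals are i.i.d. with respective densities
\[
q_0(x)=E[W_np_{rZ}(x)],\qquad q_1(x)=E\big[p_{rZ}(x)\{1+n^{-1/2}h(y)\}\big],
\]
where $y$ is given by (\ref{pe}) with $e=rZ$. Put $q=Ep_{rZ}$. Both $q_0/q$ and $q_1/q$ tend to one uniformly. Also $q\to p_0$ pointwise, and $q\ge\underline p$ for large $n$. Taylor's formula and (\ref{dual}) give
\begin{equation}\label{match}
|\sqrt n(q_0-q)-p_0\Pi_Kh|\le c\,r\,\overline p .
\end{equation}
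Moreover, $\sqrt n(q_1-q)\to hp_0$ pointwise, and $|\sqrt n(q_1-q)|\le c\overline p$. By (\ref{dom}) and dominated convergence,
\[
n\int(q_1-q_0)^2/q_0\to\sigma^2:=\|h-\Pi_Kh\|_0^2 .
\]
Since $q_1/q_0\to1$ uniformly, expanding the logarithm and applying Lindeberg's theorem shows that $\sum_t\log(q_1/q_0)(\widehat\eta_t)\xrightarrow{d}N(-\sigma^2/2,\sigma^2)$ under $q_0$. A valid test has asymptotic level at most $\alpha$ under $q_0$. By the Neyman--Pearson lemma and Le Cam's third lemma, its asymptotic power under $q_1$ is at most $\Phi(\sigma-z_\alpha)$. This power is an average over $\cE_n(K,r)$, so it bounds the infimum.

\emph{Attainment.} Let $f\in\cL$ be bounded, Lipschitz and orthogonal to $\cT_K$, with $\|f\|_0=1$. By (\ref{taylor}), $|\int fp_e|\le c\,\ell_K(e)$. Also $E\{f(\eta+b+A\eta)-f(\eta)\}^2\le c\min(|e|^2,1)$. Taking means and variances, we find that under $H_0$, along any sequence of elements of $\cE_n(K,r_n)$,
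\[
n^{-1/2}\sum_tf(\widehat\eta_t)=n^{-1/2}\sum_tf(\eta_t)+o_p(1).
\]
By contiguity the same holds in direction $h$. The test that rejects when the left side exceeds $z_\alpha$ is therefore valid, and its guaranteed power is $\Phi(E[f(\eta)h(\eta)]-z_\alpha)$. A dense linear subspace meets a closed subspace of finite codimension in a dense subset of the latter. So the admissible $f$ are dense in the unit sphere of $\cL\cap\cT_K^\perp$, and the supremum of $E[f(\eta)h(\eta)]$ is $\|h-\Pi_Kh\|_0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm5}.} By rigidity and Assumption \ref{a2}(ii), $Q_1\mu(h_S)\ne0$ on the compact set $\{S\succeq0:\operatorname{tr}S=1\}$. Hence
\begin{equation}\label{point}
\operatorname{tr}S\le c\|Q_1\mu(h_S)\|\quad\text{for all }S\succeq0,
\end{equation}
and $\cK$ is closed. The law of $\dist(Q_1(G+\mu(h)),\cK)$ has no atoms. To see this, use the decomposition $G=G'+\mathcal Z\mu(f)$ from the proof of Theorem \ref{thm3} with $K=2$. Since $\mu(f)$ is orthogonal to $\mu(\cT_2)\supset\cK$, the squared distance is a nonconstant quadratic in $\mathcal Z$.

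(i) Put
\[
S_n=\frac1{2\sqrt n}\sum_t\widetilde e_t\widetilde e_t^{\,\top}1\{|\widetilde e_t|\le r_n\},\qquad v_n=Q_1\mu(h_{S_n})\in\cK .
\]
In Lemma \ref{lem3}, expand $\Gamma(\widetilde e_t)$ to second order when $|\widetilde e_t|\le r_n$, and use Lemma \ref{lem1}(ii) and (\ref{slow}) otherwise. The linear terms are annihilated by $Q_1$. With (\ref{point}), this gives
\[
Q_1X_n=Q_1G_n+v_n+\Delta_n+o_p(1),\qquad\|\Delta_n\|\le c\,r_n\operatorname{tr}S_n\le c'r_n\|v_n\| .
\]
As $\cK+v_n\subset\cK$, we have for large $n$
\begin{align*}
\dist(Q_1X_n,\cK)&\le\dist(Q_1G_n,\cK)+c'r_n\|v_n\|+o_p(1),\\
\rho_n\|Q_1X_n\|&\ge\tfrac12\rho_n\|v_n\|-o_p(1).
\end{align*}
Eventually $c'r_n\le\rho_n/2$. Also $\|X_n\|\le O_p(1)+c\sqrt n\,r_n=o_p(\rho_n\sqrt n)$. Therefore $\Th\le\dist(Q_1G_n,\cK)+o_p(1)$, which proves (i).

(ii) As in the proof of Theorem \ref{thm3}(i), $\|X_n\|/\sqrt n$ has a positive limit. Since $\rho_n\to0$, the second term of $\Th$ diverges.

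(iii) By (\ref{QX}) with $K=1$ and the bound on $\|X_n\|$ in (i), $\Th=\dist(Q_1G_n,\cK)+o_p(1)$ under $H_0$. Contiguity and Le Cam's third lemma give the limit. If $h\notin\cT_1+\{h_S:S\succeq0\}$, then $Q_1\mu(h)\notin\cK$ by Assumption \ref{a2}(ii). In direction $mh$ the limit is at least $m\dist(Q_1\mu(h),\cK)-\|G\|$, which tends to infinity with $m$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm6}.} (i) For $d=1$, $\Sigma(x)=(1,x)S(1,x)^\top$ ranges over the nonnegative polynomials of degree at most two. Equation (\ref{FP}) says that $(\Sigma p_0)'-2\sigma_0p_0$ is constant. The constant is zero, since this function is integrable. So $h_S\in\cT_1$ if and only if $\Sigma s$ is affine. There are three cases with $\Sigma\ne0$. If $\Sigma$ is constant, $p_0$ is normal. If $\Sigma$ is a quadratic without real zeros, $p_0$ is of Pearson type IV. If $\Sigma$ has a double zero, continuity of $s$ forces the affine function $\Sigma s$ to vanish, so $s=0$, which is impossible.

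Now let $p_0$ be a product of rigid densities, and suppose (\ref{FP}) holds. Integrating out all coordinates except the $j$th gives the univariate equation for the $j$th factor. Its drift is affine, and its coefficient is $E[\Sigma_{jj}(\eta)\mid\eta^{(j)}=x]$, where $\eta^{(j)}$ is the $j$th coordinate of $\eta$. This coefficient is a nonnegative polynomial of degree at most two, so it vanishes by rigidity. Hence $\Sigma_{jj}=0$ for every $j$, and $S=0$.

(ii) Fix $K\ge1$ and put $r=n^{-1/(4K)}$. For suitable $h$ we construct a random $e$, with $E|e|^j=O(r^j)$ for every $j$, such that $Ep_e$ has direction $h$. For independent copies, $P(\max_t|e_t|>r_n)\le c\,n(r/r_n)^j\to0$ when $j>4K$. As in the proof of Theorem \ref{thm4}(i), a valid test then has power at most $\alpha$ in direction $h$. By (\ref{tv}), it suffices that the directions obtained as $K$ varies be dense in $\cL$.

\emph{Normal case.} Let $h=\sum_{j=1}^Kh_{[j]}$, where $h_{[j]}$ is a combination of Hermite polynomials of degree $j$. Such functions are dense. Choose bounded $f_j$ whose projection on the polynomials of degree at most $K$ is $h_{[j]}$. This is possible because the bounded functions are dense and the projection has finite rank. Take $e=(rZ,(\sqrt{1-r^2}-1)\I_d)$ with $Z\sim N_d(0,\I_d)$, and reweight it by $1+n^{-1/2}\sum_jr^{-j}f_j(Z)$. This weight has mean one and tends to one uniformly. By Mehler's formula, the map $f\mapsto E[f(Z)p_e]/p_0$ multiplies the Hermite component of degree $l$ by $r^l$. The mixture density is therefore $p_0(1+h_n/\sqrt n)$ with $\|h_n-h\|_0=O(r)$.

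\emph{Student and Pearson IV cases.} Here (\ref{FP}) holds with a positive definite $S$. For Pearson IV this was shown in (i). For the Student density, take $S=\operatorname{diag}((\nu-2)\I_d,\I_{d^2})$, which gives $\Sigma=(\nu-2+|x|^2)\I_d$, and take $\sigma_0=(2-\nu-d)x/2$. Consider
\[
d\mathsf X_\tau=\sigma_0(\mathsf X_\tau)\,d\tau+\sum_{i\ge1}\sigma_i(\mathsf X_\tau)\,d\mathsf W^i_\tau ,
\]
where the $\mathsf W^i$ are independent Brownian motions. For a diffusion with Lipschitz coefficients and generator $\mathcal A$, a probability law $P$ with $\int\mathcal Af\,dP=0$ for all $f\in C_c^\infty$ is invariant. This is Echeverr\'ia's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17) combined with uniqueness in law. By (\ref{FP}), $p_0$ is invariant.

The equation is linear, so $\mathsf X_\tau=\mathsf X_0+b_\tau+A_\tau\mathsf X_0$, where $e_\tau=(b_\tau,A_\tau)$ is independent of $\mathsf X_0$ and $\I_d+A_\tau$ is invertible. The process $e_\tau$ solves a linear equation started at zero, with diffusion matrix $S$ at zero. Hence $Z_r=e_{r^2}/r$ has bounded moments of all orders, $Z_r\xrightarrow{d}N(0,S)$ as $r\to0$, and $Ep_{rZ_r}=p_0$.

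Let $\varphi(z)=(1-|z|)_+$. The matrix with entries $E[\varphi(Z_r)Z_r^{a+a'}]$, $|a|,|a'|\le K$, has a nonsingular limit. So (\ref{dual}) holds for $Z_r$ with functions $f_a$ that equal $\varphi$ times a polynomial and are bounded uniformly for small $r$. For $h=\sum_a\zeta_ah_a\in\cT_K$, reweight $e=rZ_r$ by (\ref{weight}). The present densities are smooth and satisfy $p_0\asymp\jb{x}^{-d-\nu}$ for some $\nu>2$, and $|\partial^\gamma p_0|\le c\jb{x}^{-|\gamma|}p_0$. Thus (\ref{der}) gives $\overline p\le cp_0$. The calculation (\ref{match}), now with $q=p_0$, shows that the mixture density is $p_0\{1+n^{-1/2}(h+O(r))\}$, uniformly in $x$. It has direction $h$.

It remains to show that $\bigcup_K\cT_K$ is dense in $\cL$. Let $f\in\cL$ be orthogonal to it, and put $F(e)=\int fp_e$ on the connected set $\{\det(\I_d+A)>0\}$. Each point of this set has a complex neighborhood, not depending on $x$, on which $p_e(x)$ is holomorphic in $e$ and bounded by $cp_0(x)$. Indeed, $p_0(y)$ is a constant times a power of $\nu-2+y^\top y$, or a constant times a product of powers of $y-z$ and $y-\bar z$ with $z\notin\R$. A small change in $e$ causes a small relative change in these quantities, uniformly in $x$. So $F$ is real analytic. All its derivatives vanish at zero, and hence $F=0$. Now take $\I_d+A=\delta\I_d$ and let $\delta\to0$. For $|x-b|\ge1$ we have $p_e(x)\le c_b\delta^\nu p_0(x)$, so $F(e)\to f(b)$ at every Lebesgue point $b$ of $f$. Therefore $f=0$. \qed

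\begin{center}{\large\textbf{REFERENCES}}\end{center}

\rf Bai, J. (2003). Testing parametric conditional distributions of dynamic models. {\it Review of Economics and Statistics} {\bf 85}, 531--549.

\rf Bai, J. and Chen, Z. (2008). Testing multivariate distributions in GARCH models. {\it Journal of Econometrics} {\bf 143}, 19--36.

\rf Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\rf Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. {\it Annals of Applied Probability} {\bf 18}, 1848--1869.

\rf Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

\rf Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

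\rf Bontemps, C. and Meddahi, N. (2012). Testing distributional assumptions: a GMM approach. {\it Journal of Applied Econometrics} {\bf 27}, 978--1012.

\rf Br\"uck, F., Reimoser, V. and Baier, F. (2025). Composite goodness-of-fit test with the kernel Stein discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. arXiv:2510.22792.

\rf Chen, J. (1995). Optimal rate of convergence for finite mixture models. {\it Annals of Statistics} {\bf 23}, 221--233.

\rf Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. In {\it International Conference on Machine Learning}, 2606--2615.

\rf de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. {\it Annals of Probability} {\bf 32}, 1902--1933.

\rf de Wet, T. and Randles, R. H. (1987). On the effect of substituting parameter estimators in limiting $\chi^2$ U and V statistics. {\it Annals of Statistics} {\bf 15}, 398--412.

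\rf Escanciano, J. C. (2024). A Gaussian process approach to model checks. {\it Annals of Statistics} {\bf 52}, 2456--2481.

\rf Escanciano, J. C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.

\rf Ethier, S. N. and Kurtz, T. G. (1986). {\it Markov Processes: Characterization and Convergence}. Wiley, New York.

\rf Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. {\it Econometrica} {\bf 83}, 1497--1541.

\rf Forman, J. L. and S\o rensen, M. (2008). The Pearson diffusions: a class of statistically tractable diffusion processes. {\it Scandinavian Journal of Statistics} {\bf 35}, 438--465.

\rf Hall, P. and Yao, Q. (2003). Inference in ARCH and GARCH models with heavy-tailed errors. {\it Econometrica} {\bf 71}, 285--317.

\rf Henze, N., Jim\'enez-Gamero, M. D. and Meintanis, S. G. (2019). Characterizations of multinormality and corresponding tests of fit, including for GARCH models. {\it Econometric Theory} {\bf 35}, 510--546.

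\rf Huang, Z. and Niu, Z. (2025). Computationally efficient goodness-of-fit tests through kernelized Stein discrepancy. arXiv:2512.20007.

\rf Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

\rf Khmaladze, E. V. and Koul, H. L. (2009). Goodness-of-fit problem for errors in nonparametric regression: distribution free approach. {\it Annals of Statistics} {\bf 37}, 3165--3185.

\rf Le, D., Bariletto, N., Rinaldo, A. and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

\rf Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. In {\it International Conference on Machine Learning}, 276--284.

\rf Luo, D., Zhu, K., Gong, H. and Li, D. (2020). Testing error distribution by kernelized Stein discrepancy in multivariate time series models. arXiv:2008.00747.

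\rf Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. In {\it International Conference on Machine Learning}.

\rf Meintanis, S., Milo\v sevi\'c, B., Obradovi\'c, M. and Veljovi\'c, M. (2024). Goodness-of-fit tests for the multivariate Student-$t$ distribution based on i.i.d. data, and for GARCH observations. {\it Journal of Time Series Analysis} {\bf 45}, 298--319.

\rf Steinwart, I. and Christmann, A. (2008). {\it Support Vector Machines}. Springer, New York.

\rf van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press, Cambridge.

\rf Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. {\it Biometrika} {\bf 83}, 1--13.

\end{document}
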